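# The geometric median filter on Riemannian manifolds: scaling limit for nondegenerate images, with application to outliers and edges

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Median filtering is a basic tool for removing outliers from images. For grayscale images, the iterated filter converges to mean curvature motion of the level sets as the window shrinks. The proofs use the order of the real line, and for vector-valued images the asymptotic theory has been limited to a single pass. In this paper we prove convergence of the iterated geometric median filter for images with values in any complete finite-dimensional Riemannian manifold. We treat radial windows and smooth periodic images whose derivative has rank at least two everywhere, a generic condition for 3D images of rotations or tensors. The limit is a strongly coupled parabolic system, which we show has a unique short-time solution. For as long as this solution stays regular and of rank at least two, the filter with window radius $h$ follows it with uniform error $O(h^\alpha)$, for any fixed $\alpha<1$. The limit is unchanged if a small fixed fraction of every window is corrupted arbitrarily. Any fraction below one half is allowed in the windows of a finer first pass. Finally, for an explicit family of discontinuous tensor images we prove convergence at all positive times, and we find that an arbitrarily weak gradient along the edges causes the iterated filter to erase them.

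## Introduction

Many images in medicine and computer vision take values in a curved space. A voxel may hold a diffusion tensor, a rotation or a shape, and a filter should respect the geometry of these values while resisting gross errors. Fletcher et al. (2009) introduced the geometric median on Riemannian manifolds and proved that its breakdown point is one half. They proposed using it as a median filter for diffusion tensor images, with the expectation that it would keep the boundaries between fiber tracts sharp.

A breakdown point describes one median. A filter computes a median at every location and is commonly applied many times, so that small systematic effects accumulate. For grayscale images the accumulated effect is mean curvature motion. To our knowledge, no corresponding convergence theorem has been proved for the geometric median filter, even for values in a Euclidean space.

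In this paper we prove such a theorem for images whose derivative has rank at least two, with no assumption on the curvature of the target. We establish: i) short-time existence and uniqueness for the limiting equation, which we call the *median flow* (Theorem 1), ii) convergence of the iterated filter, with a rate, on every interval on which the flow is regular (Theorem 2), iii) stability of the whole evolution under outliers (Corollary 1) and iv) convergence at all positive times for a family of tensor images with edges (Theorem 3). The last result shows that edge preservation can fail completely under iteration.

## Background

### Median filters and curvature motion

The scalar median commutes with increasing functions, so the median filter acts on each level set separately. On a level set it is the thresholding scheme of Merriman et al. (1992), whose convergence to mean curvature motion was proved by Evans (1993) and Barles and Georgelin (1995). Guichard and Morel (1997) developed this theory for images. Krämer and Laux (2026) recently obtained convergence of the energies for a continuous-time scalar filter.

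The multiphase scheme of Esedoğlu and Otto (2015) can be read as a median filter with values in a finite metric space. Laux and Otto (2016) proved its convergence under the assumption that the energies converge.

### Multivariate median filters

Vector median filters go back to Astola et al. (1990), and Welk et al. (2003) applied the Euclidean geometric median to tensor images. The closest work to ours is that of Welk and Breuß (2014) and Welk (2016). They expand one pass of the filter on a smooth image with Euclidean values and identify a system of differential equations. In the cases they treat, the equation below is theirs.

Such an expansion shows consistency. Convergence also requires stability over about $h^{-2}$ passes, and here the usual tools are missing. There is no comparison principle. The method of Strang (1964) requires a scheme that depends smoothly on its input, whereas the distance function is singular at the data, and the median lies among the data.

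Our approach is to expand every pass about an affine approximation of the current iterate. When its slope has rank at least two, the singularity is integrable and the remainder is superlinear in the distance of the iterate from affine maps. We then show that this distance decays fast enough for the remainders to be summable. For the linear part we adapt Levi's parametrix method, which Widlund (1966) used for difference schemes.

## The Riemannian median flow

Let $M$ be a smooth, complete, connected, finite-dimensional Riemannian manifold with distance $d$. Let $n\ge2$ and $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. An *image* is a Borel map $u:\mathbb T^n\to M$ with bounded range. The *window* $K$ is a bounded radial probability density supported in the closed unit ball $B\subset\mathbb R^n$. A *median of $u$ at $x$* is any point

$$m\in\arg\min_{p\in M}\int K(z)\,d\big(p,u(x+hz)\big)\,dz. \tag{1}$$

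The objective is continuous in $(x,p)$ and proper in $p$, so medians exist and can be chosen as a Borel function of $x$. One *pass* of the filter replaces $u$ by any such choice.

Throughout we fix $\alpha\in[9/10,1)$ and sum over repeated coordinate indices. The positive constants $c,C$ never depend on $h$ or on the number of passes.

We embed $M$ isometrically in some $\mathbb R^N$ (Nash, 1956). Write $\Pi_p$ for the orthogonal projection onto $T_pM$ and $\mathrm{II}_p$ for the second fundamental form. Points of $M$ that are close in $\mathbb R^N$ to a given compact subset are also close to it in $M$, and the two distances are comparable on compact sets.

The Hessian of the Euclidean norm is

$$H(y)=\frac1{|y|}\Big(I-\frac{yy^T}{|y|^2}\Big).$$

For an $N\times n$ matrix $P$ of rank at least two, define

$$A(P)=\int_{S^{n-1}}H(P\omega)\,d\omega,\qquad a^{ij}(P)=A(P)^{-1}\int_{S^{n-1}}\omega_i\omega_jH(P\omega)\,d\omega, \tag{2}$$

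where $d\omega$ is the uniform probability measure. With $\lambda=\int K(z)|z|^{-1}dz$, define a matrix-valued kernel and a time step by

$$\kappa_P(z)=\lambda^{-1}K(z)A(P)^{-1}H(Pz),\qquad \tau=\frac{h^2}{2\lambda}\int K(z)|z|\,dz.$$

The kernel is even, and polar coordinates give

$$\int\kappa_P\,dz=I,\qquad\int z_i\kappa_P\,dz=0,\qquad\frac{h^2}2\int z_iz_j\kappa_P\,dz=\tau a^{ij}(P). \tag{3}$$

In particular, integration against $\kappa_P-\kappa_{P'}$ annihilates affine functions. The following facts are proved in the Appendix.

**Lemma 1.** Let $\mathcal P$ be a compact set of $N\times n$ matrices of rank at least two. Uniformly for $P,P'\in\mathcal P$:

(a) $\int_B|Pz|^{-1-\alpha}dz\le C$, $\ A(P)\ge cI$, $\ \|\kappa_P\|_{L^{3/2}}\le C$ and $\|\kappa_P-\kappa_{P'}\|_{L^1}\le C|P-P'|^\alpha$.

(b) $|a^{ij}(P)-a^{ij}(P')|\le C|P-P'|$.

(c) Put $\Phi_P(\mu)=\int K(z)|\mu-Pz|\,dz$. For each $r>0$, the difference $\Phi_P(\mu)-\Phi_P(0)$ has a positive lower bound on $|\mu|\ge r$.

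Call a differentiable image $w$ *nondegenerate* if $Dw$ has rank at least two everywhere. When the range of $P$ lies in $T_pM$, the matrices in Eq. (2) preserve $T_pM$ and its orthogonal complement. Their restrictions to $T_pM$ depend only on the Riemannian metric. We can therefore define the *median flow* intrinsically by

$$\partial_tw=a^{ij}(Dw)\,\nabla_i\partial_jw, \tag{4}$$

where $\nabla$ is the covariant derivative. Notice that the flow does not depend on $K$. In $\mathbb R^N$ it reads

$$\partial_tw=a^{ij}(Dw)\,\partial_{ij}w-b(w,Dw),\qquad b(p,P)=a^{ij}(P)\,\mathrm{II}_p(\Pi_pPe_i,\Pi_pPe_j). \tag{5}$$

The components are coupled in the highest derivatives. For example, when $M=\mathbb R^n$ and $Dw=I$ at a point, the right side there is

$$\frac{(n+1)\Delta w-2\nabla\operatorname{div}w}{(n-1)(n+2)}.$$

A *regular solution* on $[0,T]$ is a solution in the parabolic Hölder class $C^{2+\alpha,1+\alpha/2}(\mathbb T^n\times[0,T])$ that is nondegenerate at every time.

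**Theorem 1.** For every smooth nondegenerate image $w_0$ there is a $T>0$ and a regular solution of Eq. (4) on $[0,T]$ starting at $w_0$. Regular solutions with the same initial value agree on their common interval. They decrease a total variation:

$$\frac d{dt}\int_{\mathbb T^n}\int_{S^{n-1}}|Dw\,\omega|\,d\omega\,dx=-\int_{\mathbb T^n}\langle A(Dw)\partial_tw,\partial_tw\rangle\,dx. \tag{6}$$

**Proof.** Write $w=\mathrm{Exp}_{w_0}V$, where $V$ is a section of $w_0^*TM$. For small $|V|+|\nabla V|$, Eq. (4) becomes

$$\partial_tV=\tilde a^{ij}(x,V,\nabla V)\nabla_i\nabla_jV+\tilde b(x,V,\nabla V),\qquad V(\cdot,0)=0.$$

The coefficients are Lipschitz by Lemma 1(b), and $\tilde a^{ij}(x,0,0)=a^{ij}(P)$ with $P=Dw_0(x)$. For nonzero $\xi$ and $v$,

$$\langle A(P)a^{ij}(P)\xi_i\xi_jv,v\rangle=\int(\xi\cdot\omega)^2\langle H(P\omega)v,v\rangle\,d\omega>0,$$

because $P\omega$ is parallel to $v$ only on a null set. By compactness, this Legendre–Hadamard condition holds uniformly. It persists for small $(V,\nabla V)$ and for a smooth bundle metric close to $A(Dw_0)$. We use such a metric and a compatible connection, which changes only lower-order terms.

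We now use linear Schauder theory (Huang, 2015, Theorems 2.3 and 2.4). A linear system on a vector bundle over a closed manifold, with coefficients and source in $C^{\alpha,\alpha/2}$ and a uniform Legendre–Hadamard condition, has a unique $C^{2+\alpha,1+\alpha/2}$ solution with zero initial value. For $T\le1$ its norm is bounded in terms of these data, independently of $T$.

Let $\|V\|_*$ be the sum of the $C^{\alpha,\alpha/2}$ norms of $V$ and $\nabla V$. Consider the convex set on which $V(\cdot,0)=0$ and $\|V\|_*\le r$, for a small fixed $r$. Insert $V$ into the coefficients and solve the linear system for $U$. Then $U$ is bounded in $C^{2+\alpha,1+\alpha/2}$, and $U(\cdot,0)=0$ gives $\|U\|_*\le CT^{\alpha/2}$. For small $T$, the map $V\mapsto U$ therefore sends the set into a relatively compact subset of itself. It is continuous by this compactness and by uniqueness for the linear system. Schauder's fixed point theorem gives a solution, which is nondegenerate because $r$ is small.

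Uniqueness follows from Theorem 2, whose proof does not use the present theorem: two regular solutions are limits of the same filtered images.

For Eq. (6), replace $|y|$ by $(|y|^2+\epsilon^2)^{1/2}$ and integrate by parts. The Hessian of this function is bounded by $1/|y|$, so dominated convergence gives the derivative $-\int\langle Aa^{ij}\partial_{ij}w,\partial_tw\rangle\,dx$. Now use Eq. (5) and the fact that $Ab$ is normal to $M$. ∎

## Convergence of the iterated median filter

Our main result allows a rough perturbation of the initial image and an inexact computation of each median.

**Theorem 2.** Let $w$ be a regular solution on $[0,T]$. There are $\eta,h_0,C>0$, depending only on $M,K,\alpha$ and $w$, with the following property. Let $h\le h_0$, and let $u_0,u_1,\dots$ be images such that

$$\sup_xd\big(u_0(x),w(x,0)\big)\le\eta h$$

and each $u_{k+1}(x)$ lies within $h^{2+\alpha}$ of a median of $u_k$ at $x$. Then

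$$\sup_xd\big(u_k(x),w(x,k\tau)\big)\le Ch^\alpha\qquad\text{whenever }k\tau\le T. \tag{7}$$

We first analyze one pass, then the linearized iteration, and then combine the two.

### A single pass

The next lemma assumes no smoothness of the data in the window.

**Lemma 2.** Let $p$ range over a compact subset of $M$ and $P$ over a set $\mathcal P$ as in Lemma 1. There is a $\delta_0>0$ such that the following holds for $0<h\le\delta\le\delta_0$. If $v:B\to M$ is Borel and $|v(z)-p-hPz|\le h\delta$ on $B$, then every minimizer $m$ of $\int K(z)d(\cdot,v(z))\,dz$ satisfies

$$m=\int\kappa_P(z)v(z)\,dz-\tau b(p,P)+O(h\delta^{1+\alpha}). \tag{8}$$

**Proof.** The normal component of $v(z)-p$ is $O(h^2)$, so $|P-\Pi_pP|\le C\delta$. By Eq. (3) and Lemma 1, replacing $P$ by $\Pi_pP$ changes the right side of Eq. (8) by $O(\delta^\alpha h\delta+h^2\delta)$. After enlarging $\mathcal P$ slightly and multiplying $\delta$ by a constant, we may thus assume that $P$ maps into $T_pM$.

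Recall that $\mathrm{Exp}_py=p+y+\frac12\mathrm{II}_p(y,y)+O(|y|^3)$. Hence $v(z)=\mathrm{Exp}_p(hy(z))$, where $y(z)=Pz+r(z)$ and $|r|\le C\delta$. Using Eq. (3) we get

$$\int\kappa_Pv\,dz=p+h\int\kappa_Pr\,dz+\tau b(p,P)+O(h^2\delta). \tag{9}$$

Minimality and the triangle inequality give $d(m,p)\le2\int K\,d(p,v)\,dz\le Ch$. So $m=\mathrm{Exp}_p(h\mu)$ with $|\mu|\le C$.

In normal coordinates on a ball of radius $Ch$, the metric is Euclidean up to $O(h^2)$ and the Christoffel symbols are $O(h)$. The coordinate velocity of a unit speed geodesic of length $O(h)$ therefore varies by $O(h^2)$. Put $\operatorname{sgn}y=y/|y|$ and $\operatorname{sgn}0=0$. It follows that

$$h^{-1}d\big(\mathrm{Exp}_p(h\mu),\mathrm{Exp}_p(hy)\big)=|\mu-y|\,(1+O(h^2)), \tag{10}$$

and that for $\mu\ne y$ the gradient of the left side in $\mu$ is $\operatorname{sgn}(\mu-y)+O(h^2)$.

By Eq. (10) and minimality, $\Phi_P(\mu)\le\Phi_P(0)+C\delta$. Lemma 1(c) shows that $\mu\to0$ uniformly as $\delta\to0$.

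Let $Z=\{z:y(z)=\mu\}$. All one-sided derivatives of the objective at $\mu$ are nonnegative, so

$$\Big|\int K(z)\operatorname{sgn}\big(Pz+r(z)-\mu\big)\,dz\Big|\le\int_ZK\,dz+Ch^2. \tag{11}$$

We use an inequality familiar from the asymptotic theory of the spatial median (see Möttönen et al., 2010):

$$|\operatorname{sgn}(y+y')-\operatorname{sgn}y-H(y)y'|\le C(|y'|/|y|)^{1+\alpha},\qquad y\neq0.$$

It follows from Taylor's formula if $|y'|\le|y|/2$, and from the bound $2+|y'|/|y|$ otherwise. Apply it with $y=Pz$ and $y'=r(z)-\mu$. The function $\operatorname{sgn}(Pz)$ is odd and integrates to zero. On $Z$ we have $|y'|=|y|$, so $\int_ZK$ obeys the same bound as the integrated remainder. Lemma 1(a) and Eq. (11) now give

$$\Big|\mu-\int\kappa_Pr\,dz\Big|\le C(\delta+|\mu|)^{1+\alpha}.$$

Since $\mu$ is small, this implies $|\mu|\le C\delta$. Therefore $m=p+h\int\kappa_Pr\,dz+O(h\delta^{1+\alpha})$, and Eq. (9) completes the proof. ∎

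### The linearized filter

Rescale space by $x=hX$, and put $P_k(X)=Dw(hX,k\tau)$ for $k\tau\le T$. These matrices lie in a fixed set $\mathcal P$. Regularity of $w$ gives

$$|P_k(X)-P_l(Y)|\le Ch\big(|X-Y|+|k-l|^{1/2}\big). \tag{12}$$

For bounded Borel functions $f:\mathbb R^n\to\mathbb R^N$, define

$$L_kf(X)=\int\kappa_{P_k(X)}(z)f(X+z)\,dz,\qquad U_{k,l}=L_{k-1}\cdots L_l,\qquad U_{l,l}=I.$$

Let $\nabla^+f(X)$ be the matrix with columns $f(X+e_i)-f(X)$, and let

$$R_zf(X)=f(X+z)-f(X)-\nabla^+f(X)z.$$

We measure the size of $f$, its slope, and its distance from affine maps by

$$[f]_0=\sup|f|,\qquad[f]_1=\sup|\nabla^+f|,\qquad[f]_2=\sup_{X,\,z\in B}|R_zf(X)|.$$

**Lemma 3.** Let $(\theta_0,\theta_1,\theta_2)=(0,1/2,9/10)$. For $0\le l\le k\le T/\tau$ and $i=0,1,2$,

$$[U_{k,l}f]_i\le C(k-l+1)^{-\theta_i}[f]_0.$$

The proof is in the Appendix, together with the Gronwall inequality (Lemma 4) used below.

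### The nonlinear iteration

**Proof of Theorem 2.** Define the rescaled error and two measures of its size:

$$f_k(X)=\frac{u_k(hX)-w(hX,k\tau)}h,\qquad y_k=h[f_k]_0+[f_k]_1,\qquad\rho_k=[f_k]_2.$$

We claim that if $y_k+\rho_k$ and $h$ are below a fixed small constant and $(k+1)\tau\le T$, then

$$f_{k+1}=L_kf_k+g_k,\qquad[g_k]_0\le C\big(hy_k+h^{1+\alpha}+(y_k+\rho_k)^\alpha\rho_k\big). \tag{13}$$

Fix $x=hX$ and apply Lemma 2 with

$$p=u_k(x),\qquad P=P_k(X)+\nabla^+f_k(X),\qquad v(z)=u_k(x+hz).$$

Since $v(z)-p-hPz=hR_zf_k(X)+O(h^2)$, we can take $\delta=C(h+\rho_k)$. Expanding $w$ to second order and using Eq. (3), we obtain

$$u_{k+1}(x)=w+\tau\big(a^{ij}(P)\partial_{ij}w-b(p,P)\big)+h\int\kappa_P(z)f_k(X+z)\,dz+O(h^{2+\alpha}+h\rho_k^{1+\alpha}),$$

with $w$ and its derivatives evaluated at $(x,k\tau)$. By Eq. (5),

$$w(x,(k+1)\tau)=w+\tau\big(a^{ij}(Dw)\partial_{ij}w-b(w,Dw)\big)+O(h^{2+\alpha}).$$

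The two expressions multiplying $\tau$ differ by $O(y_k)$, by Lemma 1(b). Furthermore,

$$\int(\kappa_P-\kappa_{P_k(X)})(z)f_k(X+z)\,dz=\int(\kappa_P-\kappa_{P_k(X)})(z)R_zf_k(X)\,dz=O(y_k^\alpha\rho_k).$$

Subtracting and dividing by $h$ proves Eq. (13).

Let $\epsilon>0$ be small and put $\eta=\epsilon^{1+\alpha}$. The constants below do not depend on $\epsilon$. We prove by induction that, for $k\tau\le T$,

$$y_k\le\epsilon(k+1)^{-2/5},\qquad\rho_k\le\epsilon(k+1)^{-4/5}. \tag{14}$$

Suppose this holds for all $j<k$, an empty assumption when $k=0$. Since $4/5+2\alpha/5>11/10$, the last term in Eq. (13) at step $j$ is at most $C\eta(j+1)^{-11/10}$. For $0\le\theta<1$, splitting the sum at $k/2$ shows that

$$\sum_{j<k}(k-j)^{-\theta}(j+1)^{-11/10}\le C(k+1)^{-\theta}.$$

Apply Lemma 3 to $f_k=U_{k,0}f_0+\sum_{j<k}U_{k,j+1}g_j$, using $[f_0]_0\le\eta$. This gives

$$[f_k]_i\le C\eta(k+1)^{-\theta_i}+Ch\sum_{j<k}(k-j)^{-\theta_i}(y_j+h^\alpha), \tag{15}$$

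and the same holds at all earlier indices.

Because $k\tau\le T$, we have $h\le C(k+1)^{-1/2}$. The cases $i=0,1$ of Eq. (15) therefore yield

$$y_k\le C\eta(k+1)^{-1/2}+Ch^\alpha+Ch\sum_{j<k}(k-j)^{-1/2}y_j.$$

By Lemma 4,

$$y_j\le C\eta(j+1)^{-1/2}+Ch^\alpha\qquad(j\le k). \tag{16}$$

Inserting this into Eq. (15) with $i=2$ gives

$$\rho_k\le C\eta(k+1)^{-9/10}+Ch^\alpha(k+1)^{-2/5}.$$

Now $h^\alpha\le Ch^{1/10}(k+1)^{-2/5}$. Both inequalities in Eq. (14) thus hold with $C(\epsilon^{1+\alpha}+h^{1/10})$ in place of $\epsilon$. Choosing first $\epsilon$ and then $h_0$ small closes the induction.

Finally, Eq. (15) with $i=0$ and Eq. (16) give

$$h[f_k]_0\le Ch+Ch^2\big(k^{1/2}+kh^\alpha\big)\le Ch^\alpha,$$

which is Eq. (7). ∎

## Applications

### Rotations, tensors and planar shapes

The linear maps $\mathbb R^n\to T_pM$ of rank at most one form a finite union of submanifolds of codimension at least $(n-1)(\dim M-1)$. If this number exceeds $n$, Thom's transversality theorem (Golubitsky and Guillemin, 1973) shows that the nondegenerate images are open and dense in $C^\infty(\mathbb T^n,M)$.

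For 3D images the condition is $\dim M\ge3$. Theorems 1 and 2 therefore apply to a generic smooth 3D image with values in the rotation group, in the tensor space $PD(3)$, or in Kendall's space of planar shapes with at least four landmarks. For 2D images the condition is $\dim M\ge4$, which includes the last two spaces.

### Images with outliers

Say that a Borel set $O\subset\mathbb T^n$ has *density at most $\varepsilon$ at scale $r$* if $\int K(z)1_O(x+rz)\,dz\le\varepsilon$ for every $x$.

**Corollary 1.** Let $w$ be a regular solution on $[0,T]$. There are $\varepsilon_0,c>0$ such that the following holds for all small $h$. Let $\tilde u$ be any image equal to $w(\cdot,0)$ outside $O$. Suppose that either

(a) $O$ has density at most $\varepsilon_0$ at scale $r=h$, or

(b) $O$ has density at most $\varepsilon<1/2$ at some scale $r\le c(1-2\varepsilon)h$.

Obtain $u_0$ from $\tilde u$ by one pass of radius $r$, and continue with radius $h$. Then Eq. (7) holds, with constants independent of $O$ and of the values of $\tilde u$ on $O$.

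**Proof.** Let $p=w(x,0)$, $m=u_0(x)$ and $\ell=d(m,p)$. We must show that $\ell\le\eta h$. We start with the argument of Lopuhaä and Rousseeuw (1991) and Fletcher et al. (2009). The clean values in the window lie within $Cr$ of $p$. If the outliers have weight $\varepsilon'\le\varepsilon$, minimality of $m$ gives

$$0\ge(1-\varepsilon')(\ell-2Cr)-\varepsilon'\ell.$$

Hence $\ell\le2Cr/(1-2\varepsilon)$, which proves (b).

For (a), take $\varepsilon_0\le1/4$. Then $m=\mathrm{Exp}_p(h\mu)$ with $|\mu|\le C$. Restoring the clean values changes the difference between the objectives at $m$ and $p$ by at most $2\varepsilon_0\ell$. With $P=Dw(x,0)$, Eq. (10) gives $\Phi_P(\mu)-\Phi_P(0)\le C(\varepsilon_0+h)$. By Lemma 1(c), $|\mu|\le\eta$ when $\varepsilon_0$ and $h$ are small. ∎

### Edges in tensor images

Give $PD(3)$ the affine-invariant metric. The diagonal tensors form a closed convex subset $F$, which the logarithms of the entries identify isometrically with $\mathbb R^3$. Since $PD(3)$ is simply connected and nonpositively curved, projecting an outside point onto $F$ strictly decreases its distance to every point of $F$. Medians of data in $F$ are therefore Euclidean medians.

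In any Cartesian coordinates on $F$, consider the image

$$u_0(x)=\big(\varphi_0(x_1),\,sx_2,\,sx_3\big),\qquad x\in\mathbb R^3, \tag{17}$$

where $\varphi_0$ is bounded and 1-periodic, with finitely many discontinuities per period. This image is locally bounded, so Eq. (1) still defines the filter. For example, along the $x_1$ axis the image can alternate between $\mathrm{diag}(4,1,1)$ and $\mathrm{diag}(1,4,1)$, as in adjacent perpendicular tracts. The parameter $s$ measures how fast the tensors vary along the interfaces.

**Theorem 3.** Let $u_k$ be the result of $k$ passes of radius $h$ applied to Eq. (17).

(a) If $s=0$ and $\varphi_0$ is piecewise constant on intervals longer than $2h$, then $u_k=u_0$ off the interfaces for every $k$.

(b) If $s>0$, then $u_k(x)=(\varphi_k(x_1),sx_2,sx_3)$, and there is a function $\psi$ on $\mathbb R\times(0,\infty)$ such that

$$\lim_{h\to0}\ \sup_{t_0\le k\tau\le T}\ \sup_{x\in\mathbb R}|\varphi_k(x)-\psi(x,k\tau)|=0$$

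for all $0<t_0<T$. For every $t>0$ the profile $\psi(\cdot,t)$ is Lipschitz, so it has no jumps. As $t\to\infty$ it converges uniformly to the constant $\int_0^1\varphi_0$.

**Proof.** In case (a), a window meets at most one interface. Since $K$ is radial, the value at a center off the interfaces has weight greater than one half, and so it is the unique median.

In case (b), the data in a window are not collinear, so their median is unique. Reflection in $z_2$ and $z_3$ shows that its last two coordinates are $sx_2$ and $sx_3$. Its first coordinate is the unique zero in $m$ of

$$\int K(z)\,\frac{m-\varphi_k(x_1+hz_1)}{\big((m-\varphi_k(x_1+hz_1))^2+s^2h^2(z_2^2+z_3^2)\big)^{1/2}}\,dz.$$

This expression increases with $m$ and decreases with $\varphi_k$. Hence the map $\varphi_k\mapsto\varphi_{k+1}$ preserves order. It commutes with translations and with adding constants, so it does not increase Lipschitz constants.

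For images $(\psi(x_1,t),sx_2,sx_3)$, reflection symmetry reduces Eq. (4) to

$$\psi_t=a(\psi_x/s)\psi_{xx},\qquad a(q)=\frac{\int_0^1r^2(1-r^2)(1-r^2+q^2r^2)^{-3/2}dr}{\int_0^1(1-r^2)(1-r^2+q^2r^2)^{-3/2}dr}. \tag{18}$$

The function $a$ is positive, and it is locally Lipschitz by Lemma 1(b). For $|q|>1$ the numerator is at least $2/(15|q|^3)$ and the denominator is at most $(q^2-1)^{-1/2}$. Therefore

$$a(q)\ge c/(1+q^2). \tag{19}$$

For smooth periodic initial data, Eq. (18) has a $C^{2+\alpha,1+\alpha/2}$ solution on every finite time interval, by the classical scalar theory (Ladyženskaja et al., 1968). Indeed, $q=\psi_x$ solves $q_t=(a(q/s)q_x)_x$ weakly. Thus $\sup|q|$ does not increase, the equation stays uniformly parabolic, and Nash's estimate bounds a Hölder norm of $q$. Two applications of the Schauder estimates then bound $\psi$ in the stated class, so the local solution continues.

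The corresponding images have rank at least two and descend to maps from $\mathbb T^3$ into $\mathbb R\times(\mathbb R/s\mathbb Z)^2$. By the Lipschitz bound, the values in each window stay in a ball of radius $Ch$. For small $h$ their medians therefore project to medians in the quotient. Theorem 2 now shows that, for smooth initial profiles, the filter converges uniformly to the solution of Eq. (18) on $[0,T]$.

To pass to discontinuous profiles we use a result of Andrews and Clutterbuck (2009, Corollaries 8 and 9). Suppose that $\hat a$ is continuous and positive and that $\int_0^\xi q\hat a(q)\,dq\to\infty$ as $\xi\to\pm\infty$. Then periodic classical solutions of $\psi_t=\hat a(\psi_x)\psi_{xx}$ with $|\psi|\le J$ satisfy $|\psi_x(\cdot,t)|\le L(t,J)<\infty$ for $t>0$, whatever their initial slope. By Eq. (19), this applies to Eq. (18).

Put $J=1+\sup|\varphi_0|$. Given $0<\epsilon<1$, choose smooth periodic functions with

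$$-J\le\psi_0^-\le\varphi_0\le\psi_0^+\le J,\qquad\int_0^1(\psi_0^+-\psi_0^-)\le\epsilon,$$

and let $\psi^\pm$ be the solutions starting from them. Order preservation and the smooth case give

$$\psi^-(x,k\tau)-o(1)\le\varphi_k(x)\le\psi^+(x,k\tau)+o(1),$$

uniformly for $k\tau\le T$. In particular, every such lower solution lies below every such upper solution.

Eq. (18) has the form $\psi_t=G(\psi_x)_x$ with $G'=a(\cdot/s)$ and $G(0)=0$, so it conserves $\int_0^1\psi$. For $t\ge t_0$, the nonnegative function $\psi^+-\psi^-$ thus has integral at most $\epsilon$ and Lipschitz constant at most $2L(t_0,J)$. It is consequently $O(\sqrt\epsilon)$ uniformly. The infimum $\psi$ of all the upper solutions is then the required limit, and it inherits their Lipschitz bound.

Finally, let $\bar\psi^+$ be the mean of $\psi^+$. For $t\ge1$ the slopes are bounded by $L(1,J)$, so

$$\frac d{dt}\int_0^1(\psi^+-\bar\psi^+)^2=-2\int_0^1\psi_x^+G(\psi_x^+)\le-c\int_0^1(\psi_x^+)^2,$$

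with $c$ independent of $\epsilon$. Poincaré's inequality gives exponential decay in $L^2$, and the Lipschitz bound makes the decay uniform. Letting $\epsilon\to0$ finishes the proof. ∎

For piecewise constant $\varphi_0$ as in (a), a scalar median filter applied to each coordinate of Eq. (17) leaves the image unchanged off the interfaces, for every $s$. The loss of the edges is thus caused by the coupling of the coordinates in the geometric median.

## Conclusion and discussion

In this paper we proved that the iterated geometric median filter converges to the median flow on any complete Riemannian manifold, for as long as the flow is regular and has rank at least two. The limit is insensitive to outliers of small density. For a family of discontinuous tensor images we obtained the limit at all positive times and showed that it removes the edges.

These results have definite limits. We do not prove that regular solutions exist for all time. We do not treat points of rank at most one, which cannot in general be perturbed away in 2D color images. Our images are functions of a continuous variable, so the theorems do not describe a fixed stencil of a few pixels. Theorem 3 concerns one family of images and about $h^{-2}$ passes, and it does not dispute that a few passes can keep an edge visually sharp.

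The main open problem is a weak formulation of the median flow that covers general edges and degenerate points. Eq. (6) suggests looking for it among maps of bounded variation.

## Appendix

Here we prove Lemmas 1 and 3 and the Gronwall inequality used above.

**Proof of Lemma 1.** (a) The second singular value is bounded below on $\mathcal P$. Hence $|Pz|\ge c|\pi z|$, where $\pi$ is the orthogonal projection onto a plane depending on $P$. Since $1+\alpha<2$, the integral bound follows.

Next,

$$|H(y)-H(y')|\le C|y-y'|^\alpha\big(|y|^{-1-\alpha}+|y'|^{-1-\alpha}\big).$$

To see this, assume $|y|\le|y'|$. Use the mean value theorem if $|y-y'|\le|y|/2$, and the bound $2/|y|$ otherwise. Thus $P\mapsto K(z)H(Pz)$ is $\alpha$-Hölder into $L^1$ and bounded in $L^{3/2}$. For $v\ne0$ we have $\langle H(Pz)v,v\rangle>0$ for almost every $z$. So $A(P)$ is positive definite, uniformly by compactness, and (a) follows.

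(b) We use the identity

$$H(y)=\sqrt{2/\pi}\int_0^\infty(I-r^2yy^T)e^{-r^2|y|^2/2}\,dr.$$

By homogeneity, the spherical integrals in Eq. (2) are constant multiples of the corresponding standard Gaussian integrals. For a matrix $Q$, put

$$S=(I+Q^TQ)^{-1},\quad\tilde S=(I+QQ^T)^{-1},\quad G=QS,\quad\chi=(\det S)^{1/2},$$

and let $G_i$ be the columns of $G$. Multiplying the standard Gaussian density by $e^{-|Qz|^2/2}$ gives $\chi$ times the Gaussian density with covariance $S$. By Wick's formula, the two integrals in Eq. (2) are constant multiples of $\int_0^\infty\Psi(rP)\,dr$, with

$$\Psi(Q)=\chi\tilde S\qquad\text{and}\qquad\Psi(Q)=\chi\,(S_{ij}\tilde S-G_iG_j^T-G_jG_i^T),$$

respectively. The derivatives in a direction $E$ are

$$\dot S=-SE^TG-G^TES,\qquad\dot{\tilde S}=-\tilde SEG^T-GE^T\tilde S,$$

$$\dot G=\tilde SES-GE^TG,\qquad\dot\chi=-\chi\operatorname{tr}(G^TE).$$

Since $S,\tilde S,G$ have operator norm at most one, $|D\Psi(Q)|\le C\chi\|G\|$.

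Let $\sigma_l$ be the singular values of $P$. At $Q=rP$ we have $\chi\le Cr^{-2}$ and $\|G\|\le\sum_lr\sigma_l/(1+r^2\sigma_l^2)$. Therefore

$$\int_0^\infty r\,|D\Psi(rP)|\,dr\le C\sum_l\int_0^\infty\frac{\sigma_l\,dr}{1+r^2\sigma_l^2}\le C.$$

This bound holds on a neighborhood of $\mathcal P$. Integrating along short segments shows that both integrals in Eq. (2) are Lipschitz on $\mathcal P$, and (b) follows from (a).

(c) By symmetry, $\Phi_P(\mu)=\frac12\int K(|Pz-\mu|+|Pz+\mu|)\,dz$. For $\mu\ne0$ this exceeds $\Phi_P(0)$, because $Pz$ is almost never parallel to $\mu$. Compactness gives a uniform gap on $|\mu|=r$, and convexity extends it to $|\mu|\ge r$. ∎

**Lemma 4.** Let $0<\gamma\le1$, $0\le\theta<1$ and $m_k=Y(k+1)^{-\theta}+Y'$ with $Y,Y'\ge0$. Suppose that nonnegative numbers $y_k$ satisfy

$$y_k\le m_k+C_0h^{2\gamma}\sum_{j<k}(k-j)^{\gamma-1}y_j$$

for $0\le k\le k_1$, where $k_1h^2\le C_0$. Then $y_k\le Cm_k$ in this range, with $C=C(\gamma,\theta,C_0)$.

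**Proof.** For $\nu>0$ we have

$$h^{2\gamma}\sum_{j<k}(k-j)^{\gamma-1}e^{-\nu h^2(k-j)}m_j\le C\nu^{-\gamma}m_k.$$

For the terms with $j\ge k/2$, use $m_j\le2m_k$ and compare the sum with an integral. The other terms add up to at most $C(h^2k)^\gamma e^{-\nu h^2k/2}m_k$. Choose $\nu$ so that $C_0C\nu^{-\gamma}\le1/2$. Induction then gives $y_k\le2e^{\nu h^2k}m_k$. ∎

**Proof of Lemma 3.** *Constant coefficients.* Fix $P\in\mathcal P$ and put

$$\phi(\xi)=\int\kappa_P(z)\cos(\xi\cdot z)\,dz.$$

This matrix is self-adjoint for the inner product $\langle A(P)\cdot,\cdot\rangle$, whose norm is uniformly equivalent to the Euclidean norm. At a unit vector $v$ for this inner product, its quadratic form is the characteristic function of the probability density $\lambda^{-1}K(z)\langle H(Pz)v,v\rangle$. By Lemma 1(a), these densities form a compact subset of $L^1$. In the associated operator norm it follows that

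$$\|\phi(\xi)\|\le e^{-c\min(|\xi|^2,1)}. \tag{20}$$

For $|\xi|\le1$, use $0\le\cos t\le1-t^2/4$ on $[-1,1]$ and the fact that a density has nonsingular covariance. For $|\xi|\ge1$, the characteristic functions have modulus less than one and tend to zero at infinity uniformly.

We also have $|\partial\phi(\xi)|\le C|\xi|$, bounded derivatives of each order, and $\|\phi\|_{L^3}\le C$ by the Hausdorff–Young inequality.

Let $j\ge j_0=n+5$ and $|\beta|\le n+1$. By the product rule, $\partial^\beta(\phi^j)$ is a sum of products of $j$ factors. If $p$ factors are differentiated once and $q$ factors more than once, then $p+2q\le|\beta|$, and there are at most $Cj^{p+q}$ such products. Eq. (20) therefore gives

$$|\partial^\beta(\phi^j)(\xi)|\le\begin{cases}Cj^{|\beta|/2}e^{-cj|\xi|^2},&|\xi|\le1,\\ Ce^{-cj}|\phi(\xi)|^3,&|\xi|\ge1.\end{cases}$$

The Fourier multipliers $m_i$ of the identity, $\nabla^+$ and $R_z$ vanish at the origin to orders $i=0,1,2$, respectively. They and their derivatives are bounded, uniformly for $z\in B$. Hence

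$$\|\partial^\beta(m_i\phi^j)\|_{L^1}\le Cj^{(|\beta|-i-n)/2}.$$

Let $\Gamma_j^P$ be the $j$-fold convolution power of $\kappa_P$. Fourier inversion yields

$$|\Gamma_j^P(Y)|+j^{1/2}|\nabla^+\Gamma_j^P(Y)|+j\,|R_z\Gamma_j^P(Y)|\le CW_j(Y), \tag{21}$$

where $W_j(Y)=j^{-n/2}(1+|Y|/\sqrt j)^{-n-1}$, uniformly in $P$. Telescoping the difference of two powers of Fourier transforms, with three factors in $L^3$, also gives

$$\sup|\Gamma_{j_0}^P-\Gamma_{j_0}^{P'}|\le C|P-P'|^\alpha. \tag{22}$$

*Variable coefficients.* The following estimates are uniform in the starting index, so we write them for $l=0$. For $j\ge j_0$, freeze the coefficient at the source point and define

$$Z_jf(X)=\int\Gamma_j^{P_0(Y)}(X-Y)f(Y)\,dY.$$

By Eq. (21), $[Z_jf]_i\le Cj^{-i/2}[f]_0$. By Eq. (3), the operator $E_j=L_jZ_j-Z_{j+1}$ has kernel

$$\int\big(\kappa_{P_j(X)}-\kappa_{P_0(Y)}\big)(z)\,R_z\Gamma_j^{P_0(Y)}(X-Y)\,dz.$$

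Lemma 1(a) and Eqs. (12) and (21) bound this by $Ch^\alpha(|X-Y|+\sqrt j)^\alpha j^{-1}W_j(X-Y)$. Since $\alpha<1$, integration in $Y$ gives

$$[E_jf]_0\le Ch^\alpha(j+1)^{\alpha/2-1}[f]_0. \tag{23}$$

Define also $E_{j_0-1}=U_{j_0,0}-Z_{j_0}$. The value $U_{j_0,0}f(X)$ involves only coefficients within distance $j_0$ of $X$. Replacing all of them by $P_0(X)$ costs $Ch^\alpha[f]_0$. The resulting kernel is supported in $|X-Y|\le j_0$, so by Eq. (22) replacing $P_0(X)$ by $P_0(Y)$ costs the same. Thus Eq. (23) holds for $j=j_0-1$ as well.

For $k\ge j_0$, telescoping gives

$$U_{k,0}=Z_k+\sum_{j=j_0-1}^{k-1}U_{k,j+1}E_j.$$

Let $N_i(k)$ be the supremum of $[U_{l+k,l}f]_i$ over $[f]_0\le1$ and all $l\ge0$ with $(l+k)\tau\le T$. We have shown that

$$N_i(k)\le C(k+1)^{-i/2}+Ch^\alpha\sum_{j<k}(k-j)^{\alpha/2-1}N_i(j).$$

This also holds for $k<j_0$, since the operators $L_j$ are uniformly bounded. As $\theta_i\le i/2$ and $\theta_i<1$, Lemma 4 with $\gamma=\alpha/2$ gives $N_i(k)\le C(k+1)^{-\theta_i}$. ∎
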